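# Exact Rates and Limit Laws for Solution Sets of Recourse Models with Partially Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage stochastic programs with linear recourse, convex quadratic first-stage costs and polyhedral constraints. Only $s_1$ components of the right-hand side are random, and first-stage variables may also enter the deterministic rows. The random components have a mildly decaying density that is positive and continuous on a polyhedral support. Neither a growth condition nor uniqueness of solutions is assumed. The lineality complex of the second-stage value function determines an integer $k\le s_1$. For perturbations within the support, measured by a polyhedral discrepancy, the solution set is Lipschitz lower semicontinuous and Hölder upper semicontinuous with exponent $1/k$. Empirical solution sets converge at the rate $n^{-1/\max\{2,k\}}$. For $k\ge2$, this exponent and this rate are exact in every model. At each optimal point and each scale $n^{-1/r}$, $r=2,3,\dots$, the empirical solution sets have a limit law. For $r\ge3$, the limit is a polyhedron with Weibull right-hand sides. For $r=2$, it arises from a Gaussian program whose ties are broken by a Poisson process.

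**Key Words:** Stochastic programs with recourse, polyhedral complex, stability, empirical measures, limit laws, Poisson process

**AMS subject classification:** 90C15, 90C31, 60F05, 60G70

## 1 Introduction

Schultz [21] divided the rows of a linear recourse problem into random and deterministic ones. We ask how optimal solutions react to perturbation and sampling when first-stage variables enter rows of both kinds. The model is

$$\min\{g(x)+Q_\mu(x):x\in C\}\tag{1.1}$$

with

$$Q_\mu(x)=\int_{\mathbb R^{s_1}}\Phi(z-A_1x,\;z_2-A_2x)\,\mu(dz)\tag{1.2}$$

and

$$\Phi(t_1,t_2)=\min\{q^Ty:W_1y=t_1,\ W_2y=t_2,\ y\ge0\}.\tag{1.3}$$

The function $g$ is convex quadratic or linear, $C\subset\mathbb R^m$ is a nonempty polyhedron, and $z_2\in\mathbb R^{s_2}$ is fixed. We write $\Psi(\mu)$ for the solution set and $\mu_n$ for the empirical measure of $n$ independent observations from $\mu$. Further, $d_H$ is the Hausdorff distance and $\Delta$ is the polyhedral discrepancy defined in (2.4). Propositions 4.3 and 4.5 of [21] give the following.

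**Theorem 1.1 ([21])** *Assume complete recourse, dual feasibility, finite first moments and $A_2=0$. Let $\Psi(\mu)$ be nonempty and bounded, and let the expected recourse be strongly convex in the tender $A_1x$ on a convex neighbourhood of $A_1\Psi(\mu)$. Then $d_H(\Psi(\mu),\Psi(\nu))\le c\,\Delta(\mu,\nu)$ whenever $\Delta(\mu,\nu)$ is small, and almost surely $d_H(\Psi(\mu),\Psi(\mu_n))=O((\log\log n/n)^{1/2})$.*

If $A_2=0$, a change of $x$ merely translates the lineality complex of $\Phi$. If $A_2\ne0$, it also deforms the complex, and new regions can grow out of faces of any codimension. Then $Q_\mu$ need be neither differentiable nor strongly convex, even for normal $\mu$.

We show that these codimensions govern the behaviour of solutions. Assume (A1)–(A4) of Section 2; in particular, $\mu$ has a positive continuous density on a polyhedral support. The complex then defines an integer $k\in\{1,\dots,s_1\}$, and every value occurs. Our results are as follows.

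1. Let $\nu$ be close to $\mu$ and concentrated on its support. Each point of $\Psi(\mu)$ is within $c\Delta$ of $\Psi(\nu)$, and each point of $\Psi(\nu)$ is within $c\Delta^{1/k}$ of $\Psi(\mu)$. For $k\ge2$, the exponent $1/k$ is exact in every model (Theorem 3.2).
2. For every $x^*\in\Psi(\mu)$ and every integer $r\ge2$, the sets $n^{1/r}(\Psi(\mu_n)-x^*)$ converge in distribution to an explicit limit. This is the main result (Theorem 3.5).
3. The Hausdorff error of $\Psi(\mu_n)$ is of order $n^{-1/\max\{2,k\}}$, with matching tail bounds for $k\ge2$ (Proposition 4.1).

Thus the rate $n^{-1/2}$ always survives with one or two random rows, and it can fail with three.

The Lipschitz estimates in [20], [23], the differentiability results in [5] and the rates for solutions in [1] rest on strong convexity or quadratic growth. Later criteria and moduli for strong convexity are given in [2], [3]. The limit theorems in [10], [22] also need second-order conditions. For $k\ge2$, quadratic growth fails. General conditioning, as in [9], still applies, but growth of order $k+1$ combined with a gradient error of order $n^{-1/2}$ yields only $n^{-1/(2k)}$. The true rate is the square of this. Even under quadratic growth, our limit can differ from the solution set of the usual Gaussian limit program (Example 4.4).

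Poisson limits occur in Pflug's classification of asymptotic stochastic programs [16] and for linear programming estimators [13]. Successive minimization at different scales is studied in [17]. Gaussian-driven limits for finite linear programs with non-unique solutions are obtained in [12], [15]. To our knowledge, none of these works covers the results above. Our exchange argument adapts the conformal decompositions of [4], [6], and we use connectedness of the graph of cells in a similar way to [11].

Section 2 analyses the complex and defines $k$. Section 3 proves the stability estimate and the limit laws. Section 4 derives rates of convergence, and Section 5 comments on the assumptions.

## 2 Recourse Models with First-Stage Variables in the Deterministic Rows

Let $W=\binom{W_1}{W_2}$ and $A=\binom{A_1}{A_2}$. The following assumptions are in force throughout.

**(A1)** $W$ has full row rank, and $M_D=\{u:W^Tu\le q\}$ is nonempty.

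**(A2)** Problem (1.3) is feasible for all $t_1\in\mathbb R^{s_1}$ and all $t_2=z_2-A_2x$ with $x\in C$.

**(A3)** The measure $\mu$ has a finite first moment and a density $\theta$. The density vanishes outside a polyhedron $S$ with nonempty interior, is positive and continuous on $S$, and satisfies $\theta(z)\le c(1+\|z\|)^{-s_1}$.

**(A4)** $\Psi(\mu)\neq\emptyset$.

Nondegenerate normal distributions, uniform distributions on polytopes and products of exponential distributions satisfy (A3). Let $\mathcal P(S)$ be the set of probability measures on $S$ with finite first moment. The letter $c$ denotes positive constants that may change from line to line. They may depend on the model and on $\mu$, but not on the perturbed measure or the sample size.

We often use Hoffman's lemma [7]: the distance of a point from the solution set of a consistent linear system is at most $c$ times the largest constraint violation, where $c$ depends only on the matrix.

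Fix $x^*\in\Psi(\mu)$ and move the origin there, so that $x^*=0$. Write $g(x)=g(0)+\nabla g(0)^Tx+\frac12\|Rx\|^2$. Let $\tilde d_1,\dots,\tilde d_N$ be *all* vertices of $M_D$. By duality, the objective of (1.1) under a measure $\nu$ equals on $C$, up to a constant,

$$F_\nu(x)=\tfrac12\|Rx\|^2+\int f(x,z)\,\nu(dz),\qquad f=\max_j\ell_j,\qquad \ell_j(x,z)=a_j^Tx+b_j^Tz+\beta_j .\tag{2.1}$$

Here $a_j=\nabla g(0)-A^T\tilde d_j$, the vector $b_j=\pi_1\tilde d_j$ is the projection of $\tilde d_j$ on $\mathbb R^{s_1}$, and the $\beta_j$ are constants. Put $\phi=f(0,\cdot)$ and $\sigma_j=\phi-\ell_j(0,\cdot)\ge0$. Thus $\sigma_j(z)$ is the duality gap of $\tilde d_j$ in scenario $z$, and

$$f(x,z)-\phi(z)=\max_j\,\big(a_j^Tx-\sigma_j(z)\big).\tag{2.2}$$

A *face* is a nonempty subset of $S$ obtained by setting at least one $\sigma_j$ to zero and turning any number of the inequalities defining $S$ into equations. The faces form the lineality complex of $\phi$ on $S$. Let $\mathcal E_r$ be the family of faces of codimension $r$, and let $Y_r$ be its union. Then $S=Y_0\supset Y_1\supset\cdots$.

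For a face $E$, let $J_E=\{j:\sigma_j=0\text{ on }E\}$. Let $S_E$ be the set of vectors orthogonal to $E$ in the tangent cone to $S$ along the relative interior $\operatorname{ri}E$. Put

$$f_E(h,w)=\max_{j\in J_E}\,(a_j^Th+b_j^Tw).$$

The members $K$ of $\mathcal E_0$ are called *cells*. We abbreviate $f_K(h)=f_K(h,0)$ and denote by $\phi_K$ the affine function that agrees with $\phi$ on $K$. Two cells are *adjacent* if they share a face in $\mathcal E_1$. The adjacency graph is connected, since removing $Y_2$ does not disconnect the interior of $S$.

The directional derivative of $F_\mu$ at $0$ is $\sum_K\mu(K)f_K(h)$. Since $0$ is optimal, we can therefore fix vectors $p_K\in\operatorname{conv}\{a_j:j\in J_K\}$ with

$$\xi:=\sum_K\mu(K)p_K,\qquad \xi^Tx\ge0\quad\text{for all }x\in C.\tag{2.3}$$

Let $\mathcal B$ consist of all finite intersections of open or closed half-spaces with normals among the vectors $b_i-b_j$. This is a Vapnik–Červonenkis class. Define

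$$\Delta(\mu,\nu)=\sup_{B\in\mathcal B}|\mu(B)-\nu(B)|.\tag{2.4}$$

Order the cells, let $K(z)$ be the first cell containing $z$, and put $\hat K=\{z\in S:K(z)=K\}$. Each $\hat K$ is the intersection of $S$ with a member of $\mathcal B$.

We now define $k$. Let $\gamma_j=\min_S\sigma_j$, and let $E_j$ be the polyhedron where this minimum is attained. The *order* $k_j$ of the vertex $\tilde d_j$ is the codimension of $E_j$. Put

$$P_r=\{x\in C:\ Rx=0,\ a_j^Tx\le\gamma_j\text{ for all }j\text{ with }k_j\le r\},\qquad k=\min\{r\ge1:P_r=P_{s_1}\}.\tag{2.5}$$

We will see that $P_{s_1}=\Psi(\mu)$. So $k$ is the least $r\ge1$ such that the dual vertices of order at most $r$ suffice to describe the solution set.

**Lemma 2.1** *Let $K\subset S$ be a polyhedron with nonempty interior. Let $\sigma\ge0$ be a finite polyhedral convex function on $K$ whose zero set $E$ is nonempty and has codimension $r$. Then $\operatorname{dist}(z,E)\le c\,\sigma(z)$ on $K$, and*

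$$c^{-1}t^r\le\mu\{z\in K:\sigma(z)\le t\}\le c\,t^r\qquad(0<t\le1).$$

**Proof:** The first claim is Hoffman's lemma. The second is trivial for $r=0$, so let $r\ge1$. The level set lies in a tube of radius $ct$ around the affine hull $\operatorname{aff}E$, over which $(1+\|z\|)^{-s_1}$ is integrable. This gives the upper bound.

For the lower bound, take a full-dimensional simplex in $K$ with $s_1-r+1$ vertices in $E$. On it, $\theta$ is bounded away from zero, and $\sigma$ is at most $c$ times the total barycentric weight of the other $r$ vertices. The part where this weight is at most $t$ has volume of order $t^r$. ■

**Lemma 2.2** *There are $\lambda>1$ and $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\operatorname{dist}(z,Y_r)\le\delta$ and $\operatorname{dist}(z,Y_{r+1})>\lambda\delta$. Then exactly one $E\in\mathcal E_r$ is within distance $\delta$ of $z$, and $z=e+w$ with $e\in\operatorname{ri}E$ and $w\perp E$. Moreover, $z\in S$ if and only if $w\in S_E$, and*

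$$f(x,z)=\phi(e)+f_E(x,w)\qquad\text{for }\|x\|\le\delta.$$

**Proof:** Take $E\in\mathcal E_r$ within distance $\delta$, and let $e$ be its point nearest to $z$. Since $\operatorname{dist}(e,Y_{r+1})>(\lambda-1)\delta$, we have $e\in\operatorname{ri}E$, and hence $w\perp E$.

Each $\sigma_j$, and the slack of each inequality defining $S$, is affine and nonnegative on $E$. Suppose such a function does not vanish identically on $E$. Then either it is bounded away from zero on $E$, or it has zeros there, all of them in $Y_{r+1}$. By Hoffman's lemma, its value at $e$ is at least $c^{-1}\min\{1,(\lambda-1)\delta\}$.

If $\lambda$ is large and $\delta_0$ is small, the corresponding piece $\ell_j$ or inequality therefore stays inactive within distance $2\delta$ of $e$, for all $\|x\|\le\delta$. This proves the last two claims. It also shows that every face within distance $2\delta$ of $e$ contains $E$, which gives uniqueness. ■

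Let $r\ge1$ and let $\varepsilon>0$ be small. Call $z\in S$ *$r$-regular* if it satisfies the hypotheses of Lemma 2.2 with $\delta=\sqrt\varepsilon$. Its *mark* is $(E,w/\varepsilon)$, a point in the disjoint union of the cones $S_E$, $E\in\mathcal E_r$.

On this union, let $\Lambda_r$ be the measure that equals $\theta_E$ times $r$-dimensional Lebesgue measure on $S_E$. Here $\theta_E=\int_E\theta\in(0,\infty)$ is taken with respect to Lebesgue measure on $\operatorname{aff}E$. If $E$ is a point, $\theta_E$ is the value of $\theta$ there.

**Lemma 2.3** *Fix $\tau>0$ and let $\varepsilon\downarrow0$. The points within distance $\tau\varepsilon$ of $Y_r$ have $\mu$-measure $O(\varepsilon^r)$, and those among them that are not $r$-regular have measure $o(\varepsilon^r)$. The image of $\varepsilon^{-r}\mu$, restricted to the $r$-regular points, under the marking converges to $\Lambda_r$ in total variation on $\{\|w\|\le\tau\}$.*

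**Proof:** Near $E\in\mathcal E_r$, use coordinates $z=e+\varepsilon w$ with $e\in\operatorname{aff}E$, $w\perp E$ and $\|w\|\le\tau$. In these coordinates $\varepsilon^{-r}\mu$ has density $\theta(e+\varepsilon w)$, which (A3) dominates by an integrable function.

If $e\in\operatorname{ri}E$ and $w\in S_E$, then for small $\varepsilon$ the point $z$ is $r$-regular with mark $(E,w)$, and the density tends to $\theta(e)$. If $e\in\operatorname{ri}E$ and $w\notin S_E$, the density is zero. If $e\notin E$, then eventually $\operatorname{dist}(z,E)>\tau\varepsilon$. The remaining $e$ form a null set. All claims follow by dominated convergence. ■

**Remark 2.4** *Let $S=\mathbb R^{s_1}$.*

*(i) If $A_2=0$, then $k=1$. Indeed, $f(x,z)=\max_K(\phi_K(z)+p_K^Tx)$ in this case. Every $x\in P_1$ has $p_K^Tx\le0$ for all $K$, so $f(x,\cdot)\le\phi$ and $x\in P_{s_1}$.*

*(ii) If the deterministic right-hand side of (1.3) vanishes at $x^*$, then $E_j$ is a translate of the normal cone to $\pi_1M_D$ at $b_j$. Hence $k_j$ is the dimension of the smallest face of $\pi_1M_D$ containing $b_j$. This refines the three cases in Remark 2.3 of [21]. For the ten-vertex polytope given there, $\tilde d_7,\tilde d_9$ have order $2$, the vertices $\tilde d_8,\tilde d_{10}$ have order $1$, and the others have order $0$.*

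**Example 2.5** Fix $1\le r\le s_1$. Let $\mu$ be standard normal, $C=\mathbb R$, $g=0$ and

$$f(x,z)=\max\{|z^1|,\dots,|z^r|,|x|\}+\sum_{i>r}|z^i|.$$

Here $M_D$ is the product of a cross-polytope and a cube, and $x$ enters only the single deterministic row. We have $\Psi(\mu)=\{0\}$. The pieces involving $\pm x$ have order $r$, and all other pieces have $a_j=0$. Hence $k=r$.

## 3 Stability and Limit Laws

For $\nu\in\mathcal P(S)$, put $\gamma_j(\nu)=\inf_{\operatorname{supp}\nu}\sigma_j\ge\gamma_j$ and

$$\Psi^0(\nu)=\{x\in C:\ Rx=0,\ a_j^Tx\le\gamma_j(\nu)\text{ for all }j\}.\tag{3.1}$$

By (2.2), this polyhedron consists of the decisions in $\ker R$ that are at least as good as $x^*$ in every scenario of $\nu$. It depends on $\nu$ only through its support. Nevertheless, it approximates $\Psi(\nu)$ to first order.

**Proposition 3.1** *There is $\Delta_0>0$ such that every $\nu\in\mathcal P(S)$ with $\Delta(\mu,\nu)\le\Delta_0$ satisfies $\Psi(\nu)\ne\emptyset$ and*

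$$d_H(\Psi(\nu),\Psi^0(\nu))\le c\,\Delta(\mu,\nu).$$

*In particular, $\Psi(\mu)=P_{s_1}\subset\Psi^0(\nu)$.*

**Proof:** Write $\Delta=\Delta(\mu,\nu)$, and let $M$ be the number of cells. For small $\Delta_0$, all $\nu(\hat K)$ are positive. Put

$$\omega(x)=\max_{K,K'}(p_K-p_{K'})^Tx,\qquad D(x,z)=f(x,z)-\phi(z)-p_{K(z)}^Tx\ge0.$$

Then

$$F_\nu(x)-F_\nu(0)=\tfrac12\|Rx\|^2+\xi^Tx+\int D(x,z)\,\nu(dz)+\sum_K\big(\nu(\hat K)-\mu(K)\big)p_K^Tx.\tag{3.2}$$

The first three terms are nonnegative on $C$. The coefficients in the last term sum to zero, so its modulus is at most $M\Delta\,\omega(x)$.

*Step 1. If $x\in C$ and $\omega(x)=0$, then $F_\nu(x)\ge F_\nu(0)$. Moreover, $\Psi^0(\nu)$ is exactly the set of such $x$ for which equality holds.*

The inequality follows from (3.2). Equality forces $Rx=0$, $p_K^Tx=\xi^Tx=0$ for all $K$, and $f(x,\cdot)=\phi$ on $\operatorname{supp}\nu$. Thus $x\in\Psi^0(\nu)$.

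Conversely, let $x\in\Psi^0(\nu)$. Since $\gamma_j(\nu)=0$ for $j\in J_K$, all $p_K^Tx$ are nonpositive. By (2.3), they vanish. Hence $\omega(x)=0$, and $0\le D(x,\cdot)=f(x,\cdot)-\phi\le0$ on $\operatorname{supp}\nu$. So equality holds.

*Step 2. If $x\in C$ and $F_\nu(x)\le F_\nu(0)$, then $\omega(x)\le c\Delta$.*

We may assume $\omega(x)>0$. By connectedness, there are adjacent cells $K,K'$ with $(p_{K'}-p_K)^Tx\ge\omega(x)/M$. Since $f(x,z)\ge\phi_{K'}(z)+p_{K'}^Tx$, we get

$$D(x,\cdot)\ge\omega(x)/M-t\quad\text{on}\quad B_t=\{z\in\hat K:\phi_K(z)-\phi_{K'}(z)\le t\}.$$

Lemma 2.1 gives $\nu(B_t)\ge t/c_1-\Delta$ for $0<t\le1$, with some constant $c_1$. Take $\delta\in(\Delta,2\Delta_0]$ and $t=(2M^2+2)c_1\delta$, which is at most $1$ for small $\Delta_0$. If $\omega(x)>2Mt$, then

$$\int D(x,z)\,\nu(dz)\ge(2M^2+1)\,\delta\,\frac{\omega(x)}{2M}>M\Delta\,\omega(x).$$

This contradicts (3.2). Hence $\omega(x)\le2Mt$, and we let $\delta\downarrow\Delta$.

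*Step 3. Exchange.* Let $x\in\Psi^0(\nu)$, and let $x'\in C$ satisfy $F_\nu(x')\le F_\nu(0)$. Put $h=x'-x$. Let $\mathcal U=-\mathcal U$ be a fixed finite set containing all $a_i-a_j$, the rows of $R$ and the constraint normals of $C$. Consider the system

$$u^Ty\le\max\{0,u^Th\}\quad(u\in\mathcal U),\qquad (p_K-p_{K'})^Ty=(p_K-p_{K'})^Th\quad(K,K'\in\mathcal E_0).$$

It is solved by $y=h$. By Steps 1 and 2, the point $y=0$ violates it by at most $c\Delta$. So there is a solution with $\|y\|\le c\Delta$, and this solution satisfies $\omega(x'-y)=0$.

For every $u\in\mathcal U$, the number $u^Ty$ lies between $0$ and $u^Th$. Hence $x+y$ and $x'-y$ belong to $C$, and

$$\|R(x+y)\|^2+\|R(x'-y)\|^2\le\|Rx\|^2+\|Rx'\|^2.$$

Next, fix $z,i,j$ and put $u=a_i-a_j$. Then

$$\ell_i(x'-y,z)+\ell_j(x+y,z)=\ell_i(x',z)+\ell_j(x,z)-u^Ty=\ell_i(x,z)+\ell_j(x',z)+u^T(h-y).$$

If $u^Th\ge0$, then $-u^Ty\le0$. Otherwise, $u^T(h-y)\le0$. In both cases, the left side is at most $f(x,z)+f(x',z)$. Maximizing over $i,j$ and integrating gives

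$$F_\nu(x+y)+F_\nu(x'-y)\le F_\nu(x)+F_\nu(x').\tag{3.3}$$

Step 1 gives $F_\nu(x'-y)\ge F_\nu(0)=F_\nu(x)$, so $F_\nu(x+y)\le F_\nu(x')$. As $x'$ was arbitrary, $F_\nu$ attains its infimum over $C$ within distance $c\Delta$ of $x$.

If $x'\in\Psi(\nu)$, then (3.3) forces $F_\nu(x'-y)=F_\nu(0)$. By Step 1, $x'-y\in\Psi^0(\nu)$. This proves the estimate. The last assertion follows by taking $\nu=\mu$. ■

Write $\operatorname{ex}(X,X')=\sup_{x\in X}\operatorname{dist}(x,X')$.

**Theorem 3.2** *Assume (A1)–(A4). For all $\nu\in\mathcal P(S)$ with $\Delta(\mu,\nu)$ sufficiently small,*

$$\operatorname{ex}(\Psi(\mu),\Psi(\nu))\le c\,\Delta(\mu,\nu),\qquad \operatorname{ex}(\Psi(\nu),\Psi(\mu))\le c\,\Delta(\mu,\nu)^{1/k}.$$

*If $k\ge2$, there are $\nu_t\in\mathcal P(S)$ with $0<\Delta(\mu,\nu_t)\to0$ as $t\downarrow0$ and*

$$\operatorname{ex}(\Psi(\nu_t),\Psi(\mu))\ge c^{-1}\Delta(\mu,\nu_t)^{1/k}.$$

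**Proof:** The first estimate follows from Proposition 3.1. Since $\Psi(\mu)=P_k$, Hoffman's lemma gives

$$\operatorname{ex}(\Psi^0(\nu),\Psi(\mu))\le c\max_{k_j\le k}\big(\gamma_j(\nu)-\gamma_j\big).\tag{3.4}$$

The set $U_j(t)=\{z\in S:\sigma_j(z)\le\gamma_j+t\}$ is the intersection of $S$ with a member of $\mathcal B$. By Lemma 2.1,

$$c^{-1}t^{k_j}\le\mu(U_j(t))\le c\,t^{k_j}\qquad(0<t\le1).\tag{3.5}$$

For $k_j\le k$, it follows that $\nu(U_j(t))>0$ once $t^k>c\Delta(\mu,\nu)$. Thus $\gamma_j(\nu)-\gamma_j\le c\Delta(\mu,\nu)^{1/k}$, and the second estimate follows.

Now let $k\ge2$. Choose $y\in P_{k-1}\setminus\Psi(\mu)$, and let $y_0$ be its nearest point in $\Psi(\mu)$. Let $y_t$ be the point of $[y_0,y]$ at distance $t$ from $y_0$. Then

$$y_t\in P_{k-1},\qquad \operatorname{dist}(y_t,\Psi(\mu))=t,\qquad a_j^Ty_t\le\gamma_j+ct\ \text{ for all }j.$$

Consequently,

$$\operatorname{ex}(\Psi^0(\nu),\Psi(\mu))\ge c^{-1}\min\Big\{1,\ \min_{k_j\ge k}\big(\gamma_j(\nu)-\gamma_j\big)\Big\}.\tag{3.6}$$

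Put $U(t)=\bigcup_{k_j\ge k}U_j(t)$, and let $\nu_t$ be $\mu$ conditioned on the complement of $U(t)$. Then $\Delta(\mu,\nu_t)\le\mu(U(t))\le ct^k$. By (3.6) and Proposition 3.1,

$$\operatorname{ex}(\Psi(\nu_t),\Psi(\mu))\ge c^{-1}t-ct^k.$$

For small $t$, this proves the last claim. ■

The theorem shows that $k$ does not depend on the choice of $x^*$. For $k\ge2$, its proof also gives

$$F_\mu(y_t)-F_\mu(0)\le ct\,\mu(U(ct))\le ct^{k+1},$$

so quadratic growth fails.

We turn to limit laws. Let $z_{(1)},z_{(2)},\dots$ be independent observations from $\mu$, and put $\Delta_n=\Delta(\mu,\mu_n)$. The chaining bound for Vapnik–Červonenkis classes and the bounded difference inequality [24] give

$$\mathbb E\Delta_n\le c\,n^{-1/2},\qquad \mathbb P(\Delta_n>t)\le c\,e^{-nt^2},\tag{3.7}$$

with $c$ depending only on $\mathcal B$.

Closed subsets of $\mathbb R^m$ carry the compact metrizable topology of Painlevé–Kuratowski convergence. For this topology, and for measurability of $\Psi(\mu_n)$, see [19, Chapters 4 and 14]. Let $T_C$ be the tangent cone to $C$ at $x^*$, and let $\mathcal N_r$ be a Poisson process with intensity $\Lambda_r$.

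*The limit for $r\ge3$.* If $\gamma_j=0$ and $k_j=r$, then $E_j\in\mathcal E_r$. For such $j$, put

$$\Gamma_j=\min\{f_{E_j}(0,w)-b_j^Tw:\ (E_j,w)\in\mathcal N_r\}.$$

By Lemmas 2.1 and 2.2, the set $B_j=\{w\in S_{E_j}:f_{E_j}(0,w)-b_j^Tw\le1\}$ is a bounded $r$-dimensional polytope. Hence $\Gamma_j$ has the Weibull law

$$\mathbb P(\Gamma_j>t)=\exp\big(-\theta_{E_j}\operatorname{vol}(B_j)\,t^r\big).$$

Define

$$\mathcal L_r=\big\{h\in T_C:\ Rh=0,\quad a_j^Th\le0\ \ (\gamma_j=0,\ k_j<r),\quad a_j^Th\le\Gamma_j\ \ (\gamma_j=0,\ k_j=r)\big\}.\tag{3.8}$$

*The limit for $r=2$.* By (2.3), the critical cone is

$$\mathcal C=\Big\{h\in T_C:\sum_K\mu(K)f_K(h)=0\Big\}=\{h\in T_C:\ \xi^Th=0,\ f_K(h)=p_K^Th\text{ for all }K\}.$$

For $E\in\mathcal E_1$ and $0\ne w\in S_E$, let $K(E,w)$ be the cell entered from $\operatorname{ri}E$ in direction $w$. Put

$$V(h)=\tfrac12\|Rh\|^2+\int\big[f_E(h,w)-f_E(0,w)-f_{K(E,w)}(h)\big]\,\Lambda_1(d(E,w)).$$

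The integrand is nonnegative and convex in $h\in\mathcal C$. It vanishes for $\|w\|>c\|h\|$, so $V$ is finite and continuous.

Let $Z$ be a centred normal vector, independent of $\mathcal N_2$, with covariance matrix $\Sigma=\sum_K\mu(K)(p_K-\xi)(p_K-\xi)^T$. Define

$$\mathcal H=\operatorname{argmin}\{Z^Th+V(h):h\in\mathcal C\},\qquad \Pi(h',h)=\sum_{(E,w)\in\mathcal N_2}\big[f_E(h',w)-f_E(h,w)\big],$$

$$\mathcal L_2=\{h\in\mathcal H:\ \Pi(h',h)\ge0\text{ for all }h'\in\mathcal H\}.\tag{3.9}$$

Thus we first solve a Gaussian program and then minimize a Poisson sum over its solution set. The next lemma shows that $\Pi(h',h)$ has only finitely many nonzero terms when $h,h'\in\mathcal H$.

**Lemma 3.3** *Let $h,h'\in\mathcal H$ have norm at most $\rho>0$. Then $Rh=Rh'$, and for small $\varepsilon$,*

$$f(\varepsilon h,z)=f(\varepsilon h',z)\qquad\text{for all }z\in S\text{ with }\operatorname{dist}(z,Y_2)>\lambda^2\rho\varepsilon.$$

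*Moreover, $f_E(h,w)=f_E(h',w)$ for $E\in\mathcal E_2$ and $w\in S_E$ with $\|w\|>\lambda^2\rho$.*

**Proof:** Put $v=h'-h$. The function $V$ is affine on $[h,h']$, and therefore so is each of its convex constituents. Hence $Rv=0$. For $E\in\mathcal E_1$, the function $f_E(\cdot,w)$ is affine on $[h,h']$ for almost all $w\in S_E$, and by continuity for all of them.

Thus $f_E(h',w)-f_E(h,w)$ is one of the finitely many numbers $a_j^Tv$. It is continuous on the connected set $S_E$, so it is constant. For large $\|w\|$ it equals $p_{K(E,w)}^Tv$. Therefore $p_K^Tv$ agrees on adjacent cells, and hence on all cells. The common value is $\xi^Tv=0$. We have shown that $f_E(h,\cdot)=f_E(h',\cdot)$ on $S_E$ for all $E\in\mathcal E_0\cup\mathcal E_1$.

Let $z$ be as in the statement. If $\operatorname{dist}(z,Y_1)>\lambda\rho\varepsilon$, apply Lemma 2.2 with $r=0$ and $\delta=\rho\varepsilon$. Otherwise apply it with $r=1$ and $\delta=\lambda\rho\varepsilon$. This proves the second claim. The third follows from the second and Lemma 2.2 by taking $z=e+\varepsilon w$ with $e\in\operatorname{ri}E$ and $\varepsilon$ small. ■

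**Lemma 3.4** *For $v\in\mathbb R^m$ and $0<\eta<1$, there is $\delta>0$ with the following property. Let*

$$\psi(h)=\max_{j\in J}(a_j^Th+\alpha_j),\qquad \tilde\psi(h)=\max_{j\in J}(a_j^Th+\tilde\alpha_j),$$

*where $|\alpha_j-\tilde\alpha_j|\le\delta$ for all $j\in J$. Then, for all $h$,*

$$\tilde\psi(h+(1-\eta)v)-\tilde\psi(h)\le\psi(h+v)-\psi(h+\eta v).$$

**Proof:** Choose $2\delta$ smaller than every positive number of the form $\eta(a_i-a_j)^Tv$. Let $i$ be active for $\tilde\psi$ at $h+tv$, and let $j$ be active for $\psi$ at $h+(t+\eta)v$. Adding the two inequalities that express this gives $\eta(a_i-a_j)^Tv\le2\delta$. Hence $a_i^Tv\le a_j^Tv$. Integrate this comparison of slopes over $t\in[0,1-\eta]$. ■

**Theorem 3.5** *Assume (A1)–(A4). For every $x^*\in\Psi(\mu)$ and every integer $r\ge2$, the set $\mathcal L_r$ is almost surely nonempty, and*

$$n^{1/r}\big(\Psi(\mu_n)-x^*\big)\longrightarrow\mathcal L_r$$

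*in distribution with respect to Painlevé–Kuratowski convergence.*

**Proof:** Put $\varepsilon=n^{-1/r}$ and $H_n=\varepsilon^{-1}\Psi(\mu_n)$.

*The case $r\ge3$.* By Proposition 3.1 and (3.7), $d_H(H_n,\varepsilon^{-1}\Psi^0(\mu_n))\to0$ in probability. It therefore suffices to study the right-hand sides $\gamma_j(\mu_n)/\varepsilon$ in (3.1).

By (3.5), they tend in probability to $0$ if $\gamma_j=0$ and $k_j<r$. They tend to $\infty$ if $\gamma_j>0$ or $k_j>r$.

Consider the remaining indices $j$, and fix numbers $t_j>0$. Points of $U_j(\varepsilon t_j)$ lie within $c\varepsilon t_j$ of $E_j$. An $r$-regular point with mark $(E_j,w)$ satisfies $\sigma_j(z)=\varepsilon(f_{E_j}(0,w)-b_j^Tw)$. Hence Lemma 2.3 gives

$$\mathbb P\big(\gamma_j(\mu_n)>\varepsilon t_j\ \forall j\big)=\Big(1-\mu\big(\textstyle\bigcup_jU_j(\varepsilon t_j)\big)\Big)^n\longrightarrow\exp\Big(-\Lambda_r\big(\textstyle\bigcup_j\{E_j\}\times t_jB_j\big)\Big).$$

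The limit equals $\mathbb P(\Gamma_j>t_j\ \forall j)$.

Finally, a polyhedron $\{h:Bh\le b\}$ depends continuously on $b$ when the entries of $b$ range over $[0,\infty]$. To see this, apply Hoffman's lemma to the rows whose right-hand sides have finite limits. This also covers the constraints of $\varepsilon^{-1}C$, and the continuous mapping theorem yields (3.8).

*The case $r=2$.* Put $D^\circ(x,z)=f(x,z)-\phi(z)-f_{K(z)}(x)\ge0$, and

$$Z_n=n^{-1/2}\sum_{i\le n}\big(p_{K(z_{(i)})}-\xi\big),\qquad V_n(h)=\tfrac12\|Rh\|^2+\sum_{i\le n}D^\circ(\varepsilon h,z_{(i)}),$$

$$I_n(h)=\xi^Th+\sum_K\mu_n(\hat K)\big(f_K(h)-p_K^Th\big).$$

Then $H_n$ is the set of minimizers over $\varepsilon^{-1}C$ of

$$G_n(h)=n\big(F_{\mu_n}(\varepsilon h)-F_{\mu_n}(0)\big)=\sqrt n\,I_n(h)+Z_n^Th+V_n(h).\tag{3.10}$$

The function $I_n$ is nonnegative on $T_C$ and vanishes on $\mathcal C$.

*Step 1. Convergence of the ingredients.* The function $D^\circ$ is Lipschitz in $x$, uniformly in $z$, and is zero at $x=0$. By Lemma 2.2, $D^\circ(\varepsilon h,z)$ vanishes for $\|h\|\le\rho$ unless $\operatorname{dist}(z,Y_1)\le\lambda\rho\varepsilon$.

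Lemmas 2.2 and 2.3 therefore give $\mathbb EV_n(h)\to V(h)$ and $\operatorname{Var}V_n(h)=O(n\varepsilon^3)\to0$. With probability tending to one, at most $c_\rho\sqrt n$ observations lie within $\lambda\rho\varepsilon$ of $Y_1$. On this event, $V_n$ is Lipschitz on $\{\|h\|\le\rho\}$ with a constant independent of $n$. So $V_n\to V$ locally uniformly in probability.

Let $\mathcal N^n$ be the point process of the marks of the $2$-regular observations. Take $u\in\mathbb R^m$ and a continuous function $\chi$ with compact support on the space of marks. By Lemma 2.3, each observation contributes the factor

$$1-\frac{u^T\Sigma u}{2n}+\frac1n\int(e^{\mathrm i\chi}-1)\,d\Lambda_2+o(1/n)$$

to $\mathbb E\exp(\mathrm iu^TZ_n+\mathrm i\int\chi\,d\mathcal N^n)$, because the cross term is $O(n^{-3/2})$. Hence $(Z_n,\mathcal N^n)$ converges in distribution to the independent pair $(Z,\mathcal N_2)$.

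Every subsequence has a further subsequence along which $(Z_n,\mathcal N^n,H_n,\sqrt n\Delta_n)$ converges in distribution. By the extended Skorokhod coupling [8, Corollary 6.12], we may assume almost sure convergence, say $H_n\to H$. After thinning the subsequence again, we may also assume that almost surely:

- $V_n\to V$ locally uniformly, and $\mu_n(\hat K)\to\mu(K)$ for all $K$;
- for each $\tau$, eventually all observations within $\tau\varepsilon$ of $Y_2$ are $2$-regular (Lemma 2.3).

Theorem 3.2 gives $\operatorname{dist}(0,H_n)\le c\sqrt n\Delta_n$, so $H\ne\emptyset$. It remains to prove that $H=\mathcal L_2$ almost surely. Fix $h\in H$ and points $h_n\in H_n$ with $h_n\to h$.

*Step 2. The point $h$ belongs to $\mathcal H$.* From $G_n(h_n)\le G_n(0)=0$, we get $I_n(h_n)\to0$. Hence $h\in\mathcal C$. Every $h'\in\mathcal C$ eventually lies in $\varepsilon^{-1}C$, so (3.10) gives

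$$Z^Th+V(h)\le\liminf G_n(h_n)\le\lim G_n(h')=Z^Th'+V(h').$$

*Step 3. Breaking the ties.* Let $h'\in\mathcal H$, $v=h'-h$ and $0<\eta<1$. Put $h_n'=h_n+(1-\eta)v$.

We first check feasibility. Let $u^Tx\le0$ be a constraint of $T_C$. If $u^Tv\le0$, then $h'_n$ satisfies it because $h_n$ does. Otherwise $u^T(h+(1-\eta)v)<u^Th'\le0$, and $h'_n$ satisfies it for large $n$. As $h'_n$ is bounded, eventually $h_n'\in\varepsilon^{-1}C$.

Choose $\rho>\max\{\|h\|,\|h'\|\}$, and choose $\tau>\lambda^2\rho$ such that no point of $\mathcal N_2$ has $\|w\|=\tau$. Since $Rv=0$,

$$G_n(h_n')-G_n(h_n)=\sum_{i\le n}\big[f(\varepsilon h_n',z_{(i)})-f(\varepsilon h_n,z_{(i)})\big].$$

We estimate the summands in two groups.

First, let $\operatorname{dist}(z_{(i)},Y_2)>\tau\varepsilon$. Apply Lemma 3.4 with $\psi=\varepsilon^{-1}f(\varepsilon\,\cdot,z_{(i)})$ and $\tilde\psi=\psi(\cdot+h_n-h)$. For large $n$, uniformly in $i$, the summand is at most

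$$f(\varepsilon h',z_{(i)})-f(\varepsilon(h+\eta v),z_{(i)}).$$

This is zero by Lemma 3.3, because $\mathcal H$ is convex.

For large $n$, the other observations correspond one-to-one to the finitely many points $(E,w)$ of $\mathcal N_2$ with $\|w\|<\tau$. Their marks $(E,w_n)$ satisfy $w_n\to w$. Apply Lemma 2.2, and then Lemma 3.4 with $\psi=f_E(\cdot,w)$ and $\tilde\psi=f_E(\cdot+h_n-h,w_n)$. The summand is eventually at most

$$\varepsilon\big[f_E(h',w)-f_E(h+\eta v,w)\big].$$

By Lemma 3.3, the remaining points of $\mathcal N_2$ contribute nothing to $\Pi(h',h+\eta v)$. Altogether, for large $n$,

$$0\le G_n(h_n')-G_n(h_n)\le\varepsilon\,\Pi(h',h+\eta v).\tag{3.11}$$

Thus $\Pi(h',h+\eta v)\ge0$, and $\eta\downarrow0$ gives $\Pi(h',h)\ge0$. This proves $H\subset\mathcal L_2$.

Conversely, if $h'\in\mathcal L_2$, the right side of (3.11) is nonpositive. Then $h_n'\in H_n$ for large $n$, and so $h+(1-\eta)v\in H$. Letting $\eta\downarrow0$ gives $h'\in H$. Hence $H=\mathcal L_2$. All subsequential limits therefore have the same law, which completes the proof. ■

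## 4 Conclusions and Applications

We now draw global conclusions, still under (A1)–(A4). Put $\kappa=\max\{2,k\}$ and $d_n=d_H(\Psi(\mu),\Psi(\mu_n))$, with $d_n=\infty$ if $\Psi(\mu_n)$ is empty.

**Proposition 4.1** *There are $c,t_0>0$ such that*

$$\mathbb P(d_n>t)\le c\exp(-nt^\kappa/c)\qquad(0<t\le t_0).$$

*If $k\ge2$, then also*

$$\mathbb P(d_n\ge t)\ge\tfrac12\exp(-c\,nt^k)\qquad(c\,n^{-1/2}\le t\le t_0).$$

**Proof:** For $k_j\le k$ and $t\le1$, estimate (3.5) gives

$$\mathbb P(\gamma_j(\mu_n)-\gamma_j>t)\le\exp(-nt^k/c).$$

The upper bound follows from this, Proposition 3.1, (3.4) and (3.7).

For the lower bound, choose $c_1$ so large that the right side of (3.6) is at least $2t$ whenever $t$ is small and $\nu$ is a finitely supported measure avoiding $U(c_1t)$. With probability at least $\exp(-cnt^k)$, no observation falls into $U(c_1t)$.

Conditionally on this event, the observations are independent with law $\nu_{c_1t}$. The constant in (3.7) does not depend on the distribution. So, with conditional probability at least $1/2$, we have $\Delta_n\le c(t^k+n^{-1/2})$. Proposition 3.1 then yields

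$$d_n\ge2t-c(t^k+n^{-1/2}),$$

which is at least $t$ in the stated range. ■

The law of the iterated logarithm in Theorem 1.1 takes the following form.

**Proposition 4.2** *Almost surely,*

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/2}\operatorname{ex}(\Psi(\mu),\Psi(\mu_n))<\infty,\qquad \limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/\kappa}d_n<\infty .$$

*If $k\ge3$, the second upper limit is almost surely positive.*

**Proof:** By [14], $\Delta_n=O((\log\log n/n)^{1/2})$ almost surely. With Theorem 3.2, this gives the first claim.

For independent uniform variables $X_i$ on $[0,1]$, it is shown in [18] that

$$\limsup_{n\to\infty}\frac{n\min_{i\le n}X_i}{\log\log n}=1\quad\text{almost surely.}$$

By (3.5) and the quantile transformation, it follows that $\gamma_j(\mu_n)-\gamma_j=O((\log\log n/n)^{1/k})$ for $k_j\le k$. Now (3.4) and Proposition 3.1 give the second claim.

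The same argument, applied to $\min_{k_j\ge k}(\sigma_j-\gamma_j)$, shows that the right side of (3.6) with $\nu=\mu_n$ exceeds $c^{-1}(\log\log n/n)^{1/k}$ infinitely often. For $k\ge3$, the error $c\Delta_n$ in Proposition 3.1 is of smaller order. ■

**Corollary 4.3** *If $\Psi(\mu)=\{x^*\}$, then $\mathcal L_\kappa$ is almost surely compact, and $n^{1/\kappa}(\Psi(\mu_n)-x^*)\to\mathcal L_\kappa$ in distribution in the Hausdorff metric. If $k\ge3$, the limit is almost surely a polytope of dimension $\dim P_{k-1}\ge1$.*

**Proof:** By Proposition 4.1, the radii of the scaled sets are bounded in probability. For nonempty closed subsets of a fixed ball, Painlevé–Kuratowski convergence and Hausdorff convergence coincide. So the first claim follows from Theorem 3.5.

If $k\ge3$, all $\Gamma_j$ are almost surely positive. Near the origin, $\mathcal L_k$ therefore agrees with the tangent cone to $P_{k-1}$, and $P_{k-1}\ne\{x^*\}$. ■

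For a unique solution and $k\ge3$, the sampled problem thus has an optimal solution within $O_{\mathbb P}(n^{-1/2})$ of $x^*$, while its solution set has diameter of exact order $n^{-1/k}$. In Example 2.5 with $k\ge2$, the limit is $[-\Gamma,\Gamma]$, where $\mathbb P(\Gamma>t)=\exp(-(2/\pi)^{k/2}t^k)$.

The Poisson term in (3.9) cannot be omitted even if the solution is unique and quadratic growth holds.

**Example 4.4** Let $\mu$ be standard normal on $\mathbb R^3$, $g=0$, $C=\{x\in\mathbb R^2:|x_2|\le x_1\}$ and

$$f(x,z)=|z^1-x_1|+\max\{|z^2|,|z^3|,|x_2|\}.$$

Then $\Psi(\mu)=\{0\}$ and $k=1$. The objective grows quadratically on $C$ near $0$, because of its first term. Let $Y$ be centred normal with variance $\pi/2$, and let $\Gamma$ be independent of $Y$ with $\mathbb P(\Gamma>t)=\exp(-2t^2/\pi)$. With $Y^+=\max\{Y,0\}$, we obtain

$$\mathcal H=\{h:\ h_1=Y^+,\ |h_2|\le Y^+\},\qquad \mathcal L_2=\{h:\ h_1=Y^+,\ |h_2|\le\min\{Y^+,\Gamma\}\}.$$

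These sets differ with positive probability. The formula for $\mathcal L_2$ can be checked directly. In the sampled problem, $x_1$ is the positive part of a sample median. The variable $|x_2|$ is bounded by $x_1$ and by the smallest observed value of $\max\{|z^2|,|z^3|\}$.

## 5 Final Remarks

Two kinds of sampling error act on the solution set. Errors in the probabilities of the cells are Gaussian, and they move the set by $O_{\mathbb P}(n^{-1/2})$. Gaps in the sample around faces of codimension $r$ have width of order $n^{-1/r}$, and within them new lineality regions can open unnoticed. The two effects have the same size when $r=2$.

The case $k\ge2$ reflects a tie in the cost data, namely a feasible direction whose marginal cost vanishes on every cell. By (2.5), no other density satisfying (A3) with the same support and the same optimal point removes this tie.

Theorem 3.2 needs the restriction that $\nu$ be concentrated on $S$. Take $f(x,z)=\max\{z-x,0\}$, $C=[0,3]$ and $\mu$ uniform on $[0,1]$. An arbitrarily small atom at $2$ changes the solution set from $[1,3]$ to $[2,3]$. The restriction holds automatically for empirical measures, and it is void when $\mu$ has full support. Densities that vanish on faces of the complex, random costs and random technology matrices are not treated here.
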